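# Symmetric random fields via microimage marginals

Claude

*Autonomous unpublished manuscript*

A distribution of $2\times2$ microimages can be turned into a model of whole images by maximizing entropy over the stationary random fields on $\mathbb Z^2$ with that marginal. This paper determines which symmetries survive the passage when the distribution is strictly positive. A left–right mirror symmetry always survives: every maximizer is mirror symmetric, its columns form a reversible Markov chain, and it is determined by the law of one column. This follows from a theorem on the periodic Gibbs measures of an arbitrary positive $2\times2$ weight with one mirror symmetry. For strictly positive distributions invariant under the full microimage group $D_8\times C_2$, the symmetry groups of maximizers are, as the number of grey levels varies, exactly the subgroups containing both axis mirrors. In particular, the maximizer need not be unique. For $n\times n$ microimages with $n\ge3$, every subgroup occurs.

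*Keywords:* Gibbs measures; global Markov property; maximum entropy; natural image statistics; reflection positivity; symmetry breaking

## 1. Introduction

Let $p$ be a probability table for the $2\times2$ microimages with $L$ grey levels. Suppose that $p$ does not change when the microimages are rotated, reflected or replaced by their negatives. These operations form a group $G\cong D_8\times C_2$ of order 16. To pass from $p$ to whole images, one takes a stationary random field with marginal $p$ and the largest entropy per pixel [21]. Koloydenko [13] fits $G$-invariant tables to natural images by means of invariant moments, and displays a sample from a field of this kind.

For a single microimage, maximum entropy respects symmetry for a simple reason ([13], Theorem 5): averaging a non-invariant distribution over $G$ strictly increases its entropy. For fields, this reason disappears. Entropy per pixel is affine, so averaging gains nothing, and a phase transition may produce many maximizers. Our question is therefore: *Which symmetries of $p$ must a maximum entropy field possess?*

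We answer it for strictly positive $p$. Let $K\le G$ be the subgroup of order four generated by the left–right and up–down mirrors. Every maximum entropy field is $K$-invariant. Conversely, for a suitable large $L$, a single table $p$ has maximum entropy fields with each of the symmetry groups between $K$ and $G$. These fields are mixtures of phases. The protection of $K$ is peculiar to $2\times2$ microimages: for larger ones, every subgroup of $G$ occurs.

The positive part comes from a general result on planar lattice systems with finitely many states (Theorem 2). If a positive $2\times2$ weight is left–right symmetric, then each of its periodic Gibbs measures is invariant under reflection in every column, and is Markov across every column. No assumption is made on temperature, monotonicity or uniqueness, and no second symmetry is needed. The main tool splices two laws on a vertical strip at a bounded cost per seam, while preserving the law of their common boundary column exactly. If two different optimal laws shared a boundary column, the freedom to place the seams would yield more entropy than the seams cost.

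The negative part comes from a $G$-invariant weight with at least $2^{c\sqrt L}$ phases, for an absolute constant $c>0$. This is far more than the $L^4$ entries of a table can distinguish.

The paper is arranged as follows. Section 2 sets up the problem and states the classification. Section 3 discusses earlier work and proves the theorem on Gibbs measures. Section 4 draws its consequences, and Section 5 constructs the examples. Section 6 lists what remains open.

## 2. Maximum entropy fields and their weights

Let $A=\{0,\dots,L-1\}$. A *field* is a probability measure on $A^{\mathbb Z^2}$. It is *stationary* if it is invariant under $\mathbb Z^2$, and *periodic* if it is invariant under $r\mathbb Z^2$ for some $r\ge1$. We write $H$ for Shannon entropy and $h(\mu)$ for the entropy per site of a stationary field.

The dihedral group $D_8$ acts on $\mathbb Z^2$ about the origin, and $C_2$ acts on the levels by $a\mapsto L-1-a$. The group $G=D_8\times C_2$ also acts on $n\times n$ microimages, about their centre. Taking the $n\times n$ marginal of a stationary field commutes with these actions. Put $\theta(i,j)=(-i,j)$ and $\theta'(i,j)=(i,-j)$. The group $K=\langle\theta,\theta'\rangle$ is normal in $G$ and has index four.

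**Definition 1.** *An ME field of a distribution $p$ of $n\times n$ microimages is a maximizer of $h$ among the stationary fields with marginal $p$. Its symmetry group is its stabilizer in $G$.*

**Theorem 1.** *Fix $n\ge2$. Consider all ME fields of all strictly positive $G$-invariant distributions of $n\times n$ microimages, with any number of levels.*

1. *If $n=2$, their symmetry groups are exactly the groups $\Gamma$ with $K\le\Gamma\le G$.*
2. *If $n\ge3$, their symmetry groups are exactly all the subgroups of $G$.*

The proof is completed in Section 5. It uses the following notion throughout.

**Definition 2.** *A weight is a strictly positive function $\Psi$ of a microimage. A field is Gibbs for $\Psi$ if its conditional law on each finite set, given the rest, is proportional to the product of $\Psi$ over the windows meeting that set.*

Unless stated otherwise, windows are $2\times2$. We use three standard facts ([6], Chapters 7, 14 and 15).

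- A stationary field is Gibbs for $\Psi$ if and only if it maximizes $h(\mu)+\mathbb E_\mu\log\Psi$ among stationary fields. In particular, it is then an ME field of its own marginal, which is strictly positive.
- Almost all ergodic components of a periodic Gibbs measure are Gibbs.
- Every Gibbs measure is a unique mixture of extremal Gibbs measures.

Let $\mathcal Q$ be the polytope of $\theta$-invariant distributions of $2\times2$ microimages whose top and bottom rows have the same law. It contains all $G$-invariant distributions.

**Proposition 1.** *Every $p\in\mathcal Q$ has an ME field. If $p$ is strictly positive, all its ME fields are Gibbs for one $\theta$-invariant weight.*

Extendability of marginals is a difficult problem in general [16]. That mirror symmetry makes it easy is known [9, 20].

**Proof.** The distribution $p$ defines a stationary Markov chain of rows of length two, that is, a random pair of columns $(X,Y)$. Every window of the configuration $\cdots XYXY\cdots$ has law $p$. Averaging over the horizontal shift gives a stationary field with marginal $p$. By upper semicontinuity, the maximal entropy $s(p)$ is attained.

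The function $s$ is concave on $\mathcal Q$, and a strictly positive $p$ lies in the relative interior of $\mathcal Q$. Hence there is a function $f$ of the microimage such that
$$s(q)+\mathbb E_qf\le s(p)+\mathbb E_pf,\qquad q\in\mathcal Q.$$
We may take $f$ to be $\theta$-invariant. For any stationary $\nu$, the field $(\nu+\theta\nu)/2$ has its marginal in $\mathcal Q$, and has the same entropy and the same mean of $f$ as $\nu$. Thus $h(\nu)+\mathbb E_\nu f\le s(p)+\mathbb E_pf$. Every ME field of $p$ attains equality, so it is Gibbs for $e^f$. □

## 3. Mirror symmetry and determinacy by one column

A weight with a mirror symmetry gives reflection positive measures on even tori [5]. Their limits are mirror symmetric, but this does not describe the other Gibbs measures. Biskup and Kotecký [1] constrain all ergodic Gibbs measures, provided a Peierls-type bound holds.

The Markov property across an infinite line is also a separate matter from the Gibbs property. It holds for the extreme states of attractive systems [7] and can fail for extremal lattice fields [12]. Entropy methods give a weaker form of it for general equilibrium states [8]. Chandgotia and Marcus ([2], Section 6.6) raise the question of reversibility of the chain of lines for measures of maximal entropy of graph homomorphism models.

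The closest result we know is in [22]. For the nearest-neighbour sphere model on $\mathbb Z^3$, that paper shows that stationary, cubically invariant Gibbs states are reflection positive and that periodic ones have period two. It uses the fact that two layers determine a Gibbs state of that model. The theorem below allows an arbitrary four-site interaction, whose transfer matrix may be singular. In this generality the conclusion is false in three dimensions (Remark 1).

**Theorem 2.** *Let $\Psi$ be a $\theta$-invariant weight on $2\times2$ microimages, and let $\mu$ be a periodic Gibbs measure for $\Psi$.*

1. *Given any column, the half-planes on its two sides are independent.*
2. *$\mu$ is invariant under reflection in every column, and hence under translation by $(2,0)$.*
3. *No other periodic Gibbs measure for $\Psi$ gives the same law to column $0$.*

Throughout this section, $\Psi$ is fixed and $\kappa=\max|\log\Psi|$.

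### 3.1. Strips and their deficits

Let $R_{w,N}=\{0,\dots,w\}\times\{1,\dots,N\}$. For a configuration $z$ on $R_{w,N}$, let $E(z)$ be the sum of $\log\Psi$ over the windows contained in it. For $w=1$, the numbers $T_N(x,y)=e^{E(x,y)}$ form a symmetric matrix indexed by columns. Let $\lambda_N=\|T_N\|$ be its largest eigenvalue.

Let $\alpha$ be the law of a configuration $Z$ on $R_{w,N}$, with left column $X$ and right column $Y$. Put
$$\Phi(\alpha)=H(Z)-\tfrac12H(X)-\tfrac12H(Y)+\mathbb E\,E(Z),\qquad \Delta(\alpha)=w\log\lambda_N-\Phi(\alpha).\tag{3.1}$$
We call $\Delta(\alpha)$ the *deficit* of $\alpha$. The left–right mirror image $\bar\alpha$ has the same deficit.

**Lemma 1.** *$\Delta(\alpha)\ge0$.*

**Proof.** Let $\pi$ and $\pi'$ be the laws of $X$ and $Y$. By Jensen's inequality,
$$\Phi(\alpha)=\mathbb E\log\frac{\sqrt{\pi(X)\pi'(Y)}\,e^{E(Z)}}{\alpha(Z)}\le\log\langle\sqrt\pi,T_N^w\sqrt{\pi'}\rangle\le w\log\lambda_N,$$
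since $\sqrt\pi$ and $\sqrt{\pi'}$ are unit vectors. □

Fix a period $r$. A *strip law* is a law $\alpha$ on the configurations of $\{0,\dots,w\}\times\mathbb Z$ that is invariant under the vertical shift by $r$. Write $\alpha^N$ for its marginal on $R_{w,N}$. From now on, $N$ runs through multiples of $r$.

**Definition 3.** *A strip law $\alpha$ is optimal if $\Delta(\alpha^N)=o(N)$.*

**Lemma 2.** *The marginal of an $r\mathbb Z^2$-invariant Gibbs measure on any vertical strip is optimal.*

**Proof.** Cut a rectangle along a column into two rectangles sharing that column. By submodularity of entropy, the deficit of the whole is at least the sum of the deficits of the parts.

The Gibbs property bounds the probability of each configuration $z$ on $R_{t,N}$ by
$$e^{E(z)+C(t+N)}\big/\langle\mathbf 1,T_N^t\mathbf 1\rangle,$$
where $C$ depends only on $\Psi$. The denominator is at least $\lambda_N^t$, because $\mathbf 1$ dominates the unit Perron vector entrywise. Each column has entropy at most $N\log L$. Hence the marginal on $R_{t,N}$ has deficit at most $C'(t+N)$.

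Let $\alpha$ be the marginal on a strip of width $w$, which we may take to start at column $0$. Choose a multiple $w'>w$ of $r$. Cut $R_{mw',N}$ into $m$ translates of $R_{w,N}$, each with law $\alpha^N$, and $m$ remaining pieces. By Lemma 1,
$$m\Delta(\alpha^N)\le C'(mw'+N).$$
Letting $m\to\infty$ gives $\Delta(\alpha^N)\le C'w'$. □

For every strip law, $\Phi(\alpha^N)/N$ converges to a combination of entropy rates and a mean energy. Since stationary Gibbs measures exist, Lemma 2 shows that $N^{-1}\log\lambda_N$ converges too. Thus
$$d(\alpha)=\lim_N\Delta(\alpha^N)/N\ge0$$
exists for every strip law. Entropy rates average over ergodic decompositions ([19], Theorem 8.4), and therefore so does $d$. It follows that *almost every ergodic component of an optimal strip law is optimal*.

### 3.2. Splicing

Two laws can be spliced by sampling some rows from one and, independently, the remaining rows from the other. But this changes the laws of the boundary columns, whose correlations may have long range. The next lemma avoids that change.

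**Lemma 3 (Splicing).** *Let $\alpha$ and $\beta$ be laws on $R_{w,N}$ whose left columns have the same law $\pi$. Let $J\subset\{1,\dots,N\}$, and let $b$ be the number of pairs of consecutive rows with exactly one row in $J$. There is a law $\rho$ on $R_{2w,N}$ such that:*

1. *its left and right columns both have law $\pi$;*
2. *its marginal on $\{0,\dots,w\}\times J$ is that of $\alpha$, and its marginal on $\{0,\dots,w\}\times J^c$ is that of $\beta$;*
3. *$\Delta(\rho)\le4\Delta(\alpha)+4\Delta(\beta)+16\kappa wb$.*

**Proof.** Let $Z\sim\alpha$ have left column $X$ and right column $Y$. A subscript $J$ denotes restriction to the rows in $J$, and $E_J$ is the part of $E$ coming from windows with both rows in $J$.

*Step 1: an excursion on the rows in $J$.* Let $Z'_J$ be a conditionally independent copy of $Z_J$ given the broken column $(X_{J^c},Y_J)$. Its right column is $Y_J$. Denote its left column by $X'_J$. Call
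$$\Lambda=(X_{J^c},Z_J,Z'_J)$$
the *$(\alpha,J)$-excursion*. Its *entry* is $X$ and its *exit* is $(X_{J^c},X'_J)$. Both have law $\pi$. Placing $Z_J$ and the mirror image of $Z'_J$ side by side, with the column $Y_J$ shared, fills $\{0,\dots,2w\}\times J$. Define
$$\begin{aligned}V(\alpha,J)&=H(\Lambda)-H(X)+2\,\mathbb E\,E_J(Z)\\&=2H(X_{J^c},Z_J)-H(X_{J^c},Y_J)-H(X)+2\,\mathbb E\,E_J(Z).\end{aligned}\tag{3.2}$$

*Step 2: two excursions fill the rectangle.* Sample an $(\alpha,J)$-excursion $\Lambda_1$. Then sample a $(\beta,J^c)$-excursion $\Lambda_2$ from its conditional law given that its entry equals the exit of $\Lambda_1$. Fill the rows in $J$ from $\Lambda_1$ and the other rows from $\Lambda_2$. Let $\rho(\alpha,\beta,J)$ be the resulting law on $R_{2w,N}$.

The left column of this configuration is the entry of $\Lambda_1$, and the right column is the exit of $\Lambda_2$. Each excursion has its original law. This proves assertions 1 and 2.

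The configuration and the pair $(\Lambda_1,\Lambda_2)$ determine each other. Indeed, the unmoved part of $\Lambda_1$ is the left column on $J^c$, and the unmoved part of $\Lambda_2$ is the right column on $J$. The entropy of the configuration is therefore $H(\Lambda_1)+H(\Lambda_2)-H(\pi)$. Reflection preserves energy, and exactly $2wb$ windows meet both $J$ and $J^c$. Consequently,
$$\big|\Phi(\rho(\alpha,\beta,J))-V(\alpha,J)-V(\beta,J^c)\big|\le2\kappa wb.\tag{3.3}$$

*Step 3: excursions from the other side.* The $(\bar\alpha,J^c)$-excursion turns at the same broken column as the $(\alpha,J)$-excursion:
$$V(\bar\alpha,J^c)=2H(Y_J,Z_{J^c})-H(X_{J^c},Y_J)-H(Y)+2\,\mathbb E\,E_{J^c}(Z).$$
Submodularity gives
$$H(X_{J^c},Z_J)+H(Y_J,Z_{J^c})\ge H(Z)+H(X_{J^c},Y_J).$$
On adding the two values of $V$, the entropy of the broken column cancels:
$$V(\alpha,J)+V(\bar\alpha,J^c)\ge2\Phi(\alpha)-2\kappa wb.\tag{3.4}$$
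On the other hand, Lemma 1 and (3.3), applied to $\rho(\bar\alpha,\bar\alpha,J)$, give
$$V(\bar\alpha,J)+V(\bar\alpha,J^c)\le2w\log\lambda_N+2\kappa wb.\tag{3.5}$$
Add (3.4) for $J$ and for $J^c$, and subtract (3.5). This yields
$$V(\alpha,J)+V(\alpha,J^c)\ge2w\log\lambda_N-4\Delta(\alpha)-6\kappa wb.$$
The same bound holds for $\beta$. Adding the two and using (3.3) twice, we obtain
$$\Delta(\rho(\alpha,\beta,J))+\Delta(\rho(\alpha,\beta,J^c))\le4\Delta(\alpha)+4\Delta(\beta)+16\kappa wb.$$
The second term on the left is non-negative, which proves assertion 3. □

### 3.3. Determinacy of optimal laws

We now place the seams at random. This last step is Landau's domain wall argument [17]. A similar switching argument is used for measures of maximal relative entropy in [15].

**Proposition 2.** *Two optimal strip laws of the same width coincide if their left columns have the same law.*

**Proof.** Suppose that $\alpha\ne\beta$ are two such laws. Couple them with a common left column, conditionally independently given that column. This coupling is invariant under the vertical shift by $r$. In almost every ergodic component of it, the two marginals are ergodic and optimal, and have the same left column law. They cannot be equal in almost every component. We may therefore assume that $\alpha$ and $\beta$ are ergodic and distinct, hence mutually singular.

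Fix an integer $M$ with $\log M>32\kappa w+2$. By singularity and shift invariance, there are a multiple $\ell$ of $r$ and an event $F$, depending on rows $1,\dots,\ell$, such that
$$\alpha(F)\ge1-M^{-2},\qquad\beta(F)\le M^{-2}.$$
Take $N=mM\ell$. Divide the rows into $m$ groups, each made of $M$ consecutive bands of height $\ell$. Choose one band from each group, uniformly and independently, and let $J$ be the union of the chosen bands. Then $b\le2m$. Given $J$, sample $\Xi$ from the law $\rho_J$ that Lemma 3 provides for $\alpha^N$ and $\beta^N$.

The laws of the two outer columns of $\rho_J$ do not depend on $J$. Thus the unconditional law of $\Xi$ has deficit $\mathbb E\Delta(\rho_J)-I(J;\Xi)$, where $I$ is mutual information. Lemmas 1 and 3 give
$$I(J;\Xi)\le4\Delta(\alpha^N)+4\Delta(\beta^N)+32\kappa wm=32\kappa wm+o(m).\tag{3.6}$$

Test for the translate of $F$ in the left half of every band. By assertion 2 of Lemma 3 and a union bound, the chosen band is the only one in its group to pass, with probability at least $1-1/M$. By Fano's inequality, each of the $m$ choices has conditional entropy at most $\log2+M^{-1}\log M<2$ given $\Xi$. Hence $I(J;\Xi)\ge m(\log M-2)$. This contradicts (3.6) as $m\to\infty$. □

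**Proof of Theorem 2.** Translates of $\mu$ are periodic Gibbs measures, so it suffices to consider column $0$, which we denote by $X$. Let $Z^-$ and $Z^+$ be the configurations on columns $-w,\dots,0$ and $0,\dots,w$. Let $\alpha$ be their joint law under $\mu$. Let $\beta$ have the same two marginals, but make them conditionally independent given $X$.

Write $h_1$ for entropy per row. We use the formula
$$\lim_N N^{-1}H(Z^\pm_{\{1,\dots,N\}}\mid X)=h_1(Z^\pm)-h_1(X)$$
for entropy relative to a factor ([4], Chapter 2). It shows that $\beta$ has entropy rate $h_1(Z^-)+h_1(Z^+)-h_1(X)$. By submodularity, this is at least the entropy rate of $\alpha$. The two laws have the same mean energy and the same marginals on each outer column. Thus $0\le d(\beta)\le d(\alpha)=0$, by Lemma 2. Proposition 2 gives $\alpha=\beta$. Since $w$ is arbitrary, assertion 1 follows.

The law of $Z^+$ and the mirror image of the law of $Z^-$ are optimal and have the same left column law. They therefore coincide. Together with assertion 1, this proves assertion 2.

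Finally, let two periodic Gibbs measures agree on column $0$, and choose a common period. By Proposition 2, they agree on the right half-plane. By assertions 1 and 2, they are equal. □

## 4. Inherited symmetries

**Corollary 1.** *Every ME field of a strictly positive $p\in\mathcal Q$ is $\theta$-invariant. Its columns form a reversible Markov chain, and it is determined among the ME fields of $p$ by the law of one column. If $p$ is also $G$-invariant, every ME field of $p$ is $K$-invariant.*

**Proof.** Combine Proposition 1 and Theorem 2. For the last assertion, apply them again with the axes exchanged. □

A symmetric field could still be a mixture of asymmetric ones, such as stripes of irrational period with a random offset. This cannot happen either.

**Corollary 2.** *Under the hypotheses of Theorem 2, almost every extremal component of $\mu$ is invariant under reflection in every column. If $\Psi$ is $K$-invariant, almost every extremal component is $2\mathbb Z^2$-invariant.*

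**Proof.** Let $\mu=\int\nu\,dm(\nu)$ be the extremal decomposition, and let $t$ be translation by $(1,0)$. By uniqueness of the decomposition, $m$ is invariant under $\theta$, under $t^2$ and under the periods of $\mu$. For $g\in\langle t,\theta\rangle$, put
$$\rho_g=\int\nu\otimes g\nu\,dm(\nu).$$
This is a Gibbs measure for the $\theta$-invariant weight $\Psi\otimes\Psi$ on the alphabet $A^2$.

Suppose that $g$ preserves $m$ and that $\rho_g=\rho_1$. Expanding the square gives $\int(\nu(f)-g\nu(f))^2\,dm=0$ for every local function $f$. Hence $g\nu=\nu$ almost surely.

The field $\rho_t$ is periodic, so Theorem 2 gives $\rho_t=\theta\rho_t=\rho_{t^{-1}}$. Translating the second coordinate gives $\rho_{t^2}=\rho_1$. Thus $t^2\nu=\nu$ almost surely. It follows that $\rho_\theta$ is periodic. It agrees with $\rho_1$ on column $0$, so $\rho_\theta=\rho_1$ and $\theta\nu=\nu$ almost surely. The maps $t^2$ and $\theta$ generate all column reflections. The last assertion follows by exchanging the axes. □

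**Remark 1.** 1. Positivity cannot simply be omitted. Code two levels by $\pm1$, and let $p$ be uniform on the eight microimages with product $+1$. This $G$-invariant table is the marginal of the even texture of [11]. Every field with this marginal has the form $x_{ij}=a_ib_j$ and has entropy zero, so every stationary one is an ME field. Let the $b_j$ be independent fair signs. Independently, let $(a_ia_{i+1})_i$ be a uniform shift of the periodic word $++-+--$. The resulting field has marginal $p$. It is not $\theta$-invariant, because the reversed word is not a shift of the word.

2. Theorem 2 fails for $2\times2\times2$ weights on $\mathbb Z^3$. Take independent planar Ising layers at low temperature, and assign the plus and minus phases to the layers according to the word above.

3. Theorem 2 and Corollary 2 apply to $\theta$-invariant weights on windows of width two and any finite height. It suffices to group enough consecutive rows into one letter. (The final sentence of Corollary 2 does require height two.)

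## 5. Example

We now show that only $K$ is protected. The failure of the other symmetries can moreover be hidden from all microimages of any prescribed size.

**Theorem 3.** *For every $n\ge2$, there are $L$ and a strictly positive $G$-invariant distribution $p$ of $2\times2$ microimages with the following property. For each $\Gamma$ with $K\le\Gamma\le G$, some ME field of $p$ has symmetry group exactly $\Gamma$, and all these fields have the same $n\times n$ marginal. For $n=2$, one can take $L=52488$.*

The model consists of long horizontal and vertical rods in $2k$ colours, and rods of the same colour may not cross. Entropy then favours giving half of the colours to each direction, and each way of doing so is a phase. Orientational order of long rods is proved in [3, 10]. Phases indexed by equal splittings of the colours occur for proper colourings in high dimension [14]. Here the length of the rods plays the role of the dimension.

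### 5.1. The weight

Let $\mathcal C=\{0,1,\dots,2k\}$, and call its non-zero elements *colours*. Let $S$ be the adjacency matrix of the star on $\mathcal C$ with centre $0$. We will choose $\eta\in(0,1)$, an integer $B\ge2$ and $\delta\in(0,1)$, in that order. Put
$$\varepsilon=\eta/B,\qquad W=I+\varepsilon S.$$
A letter is a tuple $(a_1,a_2,\sigma,u,v)\in\{0,1\}^2\times\{\pm1\}\times\mathcal C^2$, so that $L=8(2k+1)^2$. Number the letters so that the inversion in $G$ changes only the sign $\sigma$.

Call a window *regular* if the following hold.

1. The sign $\sigma$ is constant.
2. One of $a_1,a_2$ changes along exactly the two horizontal edges, and the other along exactly the two vertical edges.
3. No site has $u=v\ne0$.
4. The numbers $W(u,u')$ on the two edges where $a_1$ changes, and $W(v,v')$ on the two edges where $a_2$ changes, are positive.

For a regular window, let $\Psi$ be the product of the square roots of these four numbers. For every other window, let $\Psi=\delta$. Then $0<\Psi\le1$, and $\Psi$ is invariant under $G$ and under permutations of the colours.

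The *orientation* of a regular window is the direction in which $a_1$ changes. Its *sector* is the pair consisting of its orientation and its sign. Regular windows sharing an edge have the same sector. The group $G/K$ permutes the four sectors simply transitively.

A *cell* is a square $x+[0,B]^2$ with $x\in B\mathbb Z^2$. Suppose that all windows of a cell are regular. Let $U$ be the set of colours $c$ such that $u=c$ at all $B+1$ sites of some line of the cell parallel to its orientation. By condition 3, $v$ is not constantly equal to a colour of $U$ on any perpendicular line of the cell. The *type* of the cell is its sector together with $U$.

A *block* is a square $x+[-B,B]^2$ with $x\in B\mathbb Z^2$. It is *good* if all its windows are regular and its four cells have a common type with $|U|=k$. Otherwise it is *bad*. Good blocks at neighbouring points of $B\mathbb Z^2$ share cells, and so have the same type. The blocks split into four tilings of the plane.

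### 5.2. Bad blocks are rare

**Lemma 4.** *For every $k$ and every $\zeta\in(0,1)$, the parameters can be chosen so that some stationary Gibbs measure $\mu$ satisfies*
$$\mu(\text{any $t$ given distinct blocks are all bad})\le\zeta^{t/4},\qquad t\ge1.\tag{5.1}$$

**Proof.** Consider the torus of side $N=2^jB$, $j\ge2$, with probabilities proportional to the product of $\Psi$ over all windows. Let $\mathcal Z$ be the normalizing sum. A tiling contains $m=(N/2B)^2$ blocks. For a block event $F$ invariant under the two axis mirrors of the block, put
$$\|F\|=\mathbb P(F\text{ occurs in all $m$ blocks of a tiling})^{1/m}.$$
Since $\Psi$ is $K$-invariant, the torus measure is reflection positive through lines of sites. The chessboard estimate ([5]; [1], Theorem 2.4) therefore applies: events $F_1,\dots,F_t$ of this kind occur in $t$ given distinct blocks of one tiling with probability at most $\prod_i\|F_i\|$.

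Let $F'$ be the event that a block contains an irregular window. Let $F''$ be the event that it is bad but contains none. We will arrange that $\|F'\|+\|F''\|\le\zeta$ for all large $N$. Among any $t$ blocks, at least $t/4$ belong to one tiling, so (5.1) then holds on the torus. Any weak limit of the torus measures is the required $\mu$.

*The normalizing sum.* Suppose that all windows are regular. There are then 16 possibilities for the fields $a_1,a_2,\sigma$. When the orientation is horizontal, the weight of a configuration is
$$\prod_{\text{horizontal edges}}W(u,u')\prod_{\text{vertical edges}}W(v,v').$$
Restrict $u$ to $0$ and $k$ fixed colours, and restrict $v$ to $0$ and the other $k$ colours. Condition 3 is then automatic, and the $2N$ lines are independent. The restricted matrix $W$ has largest eigenvalue $1+\varepsilon\sqrt k$. Since $N$ is even,
$$\mathcal Z^{1/m}\ge(1+\varepsilon\sqrt k)^{8B^2}\ge\exp\big(8B\eta\sqrt k-4k\eta^2\big).\tag{5.2}$$
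In particular $\mathcal Z\ge1$, and so $\|F'\|\le L^{4B^2}\delta$.

*A line crossing two cells.* For a set $U$ of colours, let $U^c$ be the remaining colours, and let $\Pi_U$ be the coordinate projection onto $U\cup\{0\}$. A constant path has $W$-weight one. Hence
$$M_U=W^B-(I-\Pi_U)$$
sums the weights of the paths of length $B$ that are not constantly equal to a colour in $U^c$. Uniformly in $B$, we have $M_U=\Pi_U+\eta S+O(\eta^2)$. Here and below, constants depend only on $k$. Thus
$$M_UM_{U'}=\Pi+\eta R+O(\eta^2),\qquad\Pi=\Pi_{U\cap U'},\quad R=\Pi_US+S\Pi_{U'}.$$
Write this matrix in blocks relative to $\Pi$ and $I-\Pi$. The first diagonal block has norm at most $1+\eta\|\Pi R\Pi\|+O(\eta^2)$, and the other three have norm $O(\eta)$. The whole matrix therefore has norm at most $1+\eta\|\Pi R\Pi\|+O(\eta^2)$. Since $\Pi R\Pi=2\Pi S\Pi$, we obtain
$$\|M_UM_{U'}\|\le\exp\big(2\eta\sqrt{|U\cap U'|}+C\eta^2\big).\tag{5.3}$$

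*The event $F''$.* Suppose that $F''$ occurs in all blocks of a tiling. By symmetry, we may take the orientation to be horizontal. Fix the set $U$ of every cell, which can be done in at most $2^{8km}$ ways. Assign the $B$ rows $sB,\dots,sB+B-1$ to the $s$th row of cells, and do the same for columns.

Discard condition 3, and keep only the restrictions on constant paths. The sums over different lines then separate. A row contributes at most the trace of the product of the matrices $M_U$ along it. A column contributes at most the corresponding trace for the matrices $M_{U^c}$. Bound each trace by $2k+1$ times a product of norms (5.3), pairing the cells within blocks.

Consider a block whose cells have sets $U_{00},U_{10},U_{01},U_{11}$. It contributes at most $\exp(B\eta\Sigma+4CB\eta^2)$, where
$$\Sigma=2\sqrt{|U_{00}\cap U_{10}|}+2\sqrt{|U_{01}\cap U_{11}|}+2\sqrt{|U_{00}^c\cap U_{01}^c|}+2\sqrt{|U_{10}^c\cap U_{11}^c|}.$$
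Now $2\sqrt{|U\cap U'|}\le\sqrt{|U|}+\sqrt{|U'|}$, with equality only if $U=U'$. Also $\sqrt{|U|}+\sqrt{|U^c|}\le2\sqrt k$, with equality only if $|U|=k$. Thus $\Sigma\le8\sqrt k$, with equality only for a good block. There are finitely many choices of the four sets, so a bad block has $\Sigma\le8\sqrt k-\gamma$ for some $\gamma=\gamma(k)>0$. Dividing by (5.2), we find
$$\|F''\|\le\big(16(2k+1)^{2N}\big)^{1/m}\,2^{8k}\exp\big(-B(\gamma\eta-C'\eta^2)\big).$$

The first factor tends to one as $N\to\infty$. Choose $\eta$ with $C'\eta<\gamma/2$. Then choose $B$ with $2^{8k}e^{-B\gamma\eta/2}<\zeta/2$. Finally, choose $\delta$ with $L^{4B^2}\delta<\zeta/2$. □

### 5.3. The phases

**Proposition 3.** *For every $k$, the parameters can be chosen so that $\Psi$ has at least $\frac14\binom{2k}k$ distinct ergodic stationary Gibbs measures in each sector. Here a measure is said to be in a sector if a window is regular and has that sector with probability at least $3/4$.*

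**Proof.** Choose $\zeta$ so small that
$$2\zeta^{1/4}+2\sum_{t\ge4}t\,8^t\zeta^{t/4}\le\tfrac14,$$
and take $\mu$ from Lemma 4. Join good blocks when their centres are nearest neighbours in $B\mathbb Z^2$, and join bad blocks diagonally as well. By (5.1), there is almost surely no infinite path of bad blocks. Hence, if two given blocks are not joined by a good path, one of them is bad or is surrounded by a bad circuit. At most $t8^t$ circuits of length $t$ surround a given block. It follows that any two blocks are good and of the same type with probability at least $3/4$.

Let $F_\tau$ be the event that the block at the origin is good and of type $\tau$. Decompose $\mu=\int\nu\,dm(\nu)$ into $B\mathbb Z^2$-ergodic components. Averaging over the position of the second block, the mean ergodic theorem gives
$$\int\sum_\tau\nu(F_\tau)^2\,dm(\nu)\ge\tfrac34.$$
The events $F_\tau$ are disjoint. Thus some $B\mathbb Z^2$-ergodic Gibbs measure $\nu_\tau$ has $\nu_\tau(F_\tau)\ge3/4$ for some $\tau$. Applying $G$ and permuting the colours, we obtain such a measure for every good type $\tau$. These measures are distinct, and there are $\binom{2k}k$ of them for each sector.

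By Theorem 2, applied in both directions, $\nu_\tau$ is $2\mathbb Z^2$-invariant. The average of its four translates is an ergodic stationary Gibbs measure. It is in the sector of $\tau$, because a block contains windows of all four parities. Two such averages coincide only if the original measures are translates of each other. Hence each average arises from at most four types. □

### 5.4. Prescribing the symmetry group

**Proof of Theorem 3.** Choose $k$ so large that
$$\tfrac14\binom{2k}k>L^{n^2},\qquad L=8(2k+1)^2.$$
For $n=2$, the value $k=40$ suffices: $L=52488$ and $L^4<10^{19}$, while $\binom{80}{40}\ge2^{80}/81>10^{22}$.

Let $\mu_1,\dots,\mu_s$ be the measures that Proposition 3 provides in one sector. They are $K$-invariant by Theorem 2. The measures $g\mu_i$, for $g\in G/K$ and $1\le i\le s$, are ergodic and distinct, hence mutually singular.

Since $s>L^{n^2}$, the $n\times n$ marginals of the $\mu_i$ satisfy a non-trivial linear relation, whose coefficients sum to zero. Normalize its positive and negative parts. This gives mixtures $\nu_0$ and $\nu_1$ of disjoint subfamilies of the $\mu_i$, with the same $n\times n$ marginal. For $K\le\Gamma\le G$, put
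$$\mu_\Gamma=\frac14\sum_{g\in\Gamma/K}g\nu_1+\frac14\sum_{g\in(G/K)\setminus(\Gamma/K)}g\nu_0.$$
Its $n\times n$ marginal is $G$-invariant and does not depend on $\Gamma$. Neither, therefore, does its $2\times2$ marginal $p$. Since $\mu_\Gamma$ is a stationary Gibbs measure, $p$ is strictly positive and $\mu_\Gamma$ is an ME field of $p$. By mutual singularity, $g\mu_\Gamma=\mu_\Gamma$ if and only if $g\Gamma=\Gamma$. □

**Proof of Theorem 1.** The case $n=2$ follows from Corollary 1 and Theorem 3.

Let $n\ge3$. Average the fields $\nu_0$ and $\nu_1$ above over $G$. This gives distinct $G$-invariant stationary Gibbs measures $\tilde\nu_0$ and $\tilde\nu_1$ with the same $n\times n$ marginal.

We combine them with a second model, on the alphabet $\mathbb Z_3^2\times\{\pm1\}$, where inversion changes the sign. Consider the 144 configurations
$$z\mapsto(dz+a\bmod3,\ \sigma),\qquad d\in D_8,\quad a\in\mathbb Z_3^2,\quad\sigma=\pm1.$$
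Give a $3\times3$ window weight $1$ if it is a restriction of one of them, and weight $\delta'<1$ otherwise. This weight is $G$-invariant. Each of the 144 configurations is determined by any of its $2\times2$ windows. They are therefore exactly the periodic ground states. The energy is proportional to the number of incorrect windows, so the Peierls condition holds. Moreover, permutations of the alphabet that preserve the weight act transitively on the ground states.

For a finite-range interaction with these properties, Pirogov–Sinai theory ([18], Chapter 2) gives the following when $\delta'$ is small: each ground state has a periodic Gibbs measure under which any given window agrees with it with probability at least $3/4$. Average over translations and pass to a suitable ergodic component. We obtain an ergodic stationary Gibbs measure $\chi$ under which a window is correct, with $(d,\sigma)=(1,+1)$, with probability at least $3/4$. The group $G$ acts simply transitively on the pairs $(d,\sigma)$, so the 16 measures $g\chi$ are mutually singular.

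Number the product alphabet so that inversion changes both signs. For any $\Gamma\le G$, consider
$$\frac1{16}\sum_{g\in\Gamma}g\chi\otimes\tilde\nu_1+\frac1{16}\sum_{g\notin\Gamma}g\chi\otimes\tilde\nu_0.$$
This stationary field is Gibbs for the product of the two weights, which is a function of an $n\times n$ window. It is thus an ME field of its $n\times n$ marginal. That marginal is strictly positive and $G$-invariant, and the symmetry group of the field is exactly $\Gamma$. □

## 6. Conclusion

For strictly positive $2\times2$ tables, the axis mirrors pass to every maximum entropy field. Quarter turns, diagonal mirrors and inversion need not, and there need not be a single maximum entropy field to speak of.

Corollary 1 applies to the strictly positive $G$-invariant log-linear tables fitted in [13]. It does not apply to the raw symmetrized frequencies reported there, which vanish on two orbits. Remark 1 shows that some condition on the zeros is necessary, and we do not know the sharp one.

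Our examples of broken symmetry use many levels and are not ergodic. We have not determined whether the maximum entropy field is always unique for $L=4$, the value used in [13]. Nor do we know whether an ergodic maximum entropy field of a strictly positive $G$-invariant $2\times2$ table can fail to be $G$-invariant.

## References

[1] Biskup, M. and Kotecký, R. (2006). Forbidden gap argument for phase transitions proved by means of chessboard estimates. *Comm. Math. Phys.* **264** 631–656.

[2] Chandgotia, N. and Marcus, B. (2018). Mixing properties for hom-shifts and the distance between walks on associated graphs. *Pacific J. Math.* **294** 41–69.

[3] Disertori, M. and Giuliani, A. (2013). The nematic phase of a system of long hard rods. *Comm. Math. Phys.* **323** 143–175.

[4] Downarowicz, T. (2011). *Entropy in Dynamical Systems*. Cambridge Univ. Press.

[5] Fröhlich, J., Israel, R., Lieb, E.H. and Simon, B. (1978). Phase transitions and reflection positivity. I. General theory and long range lattice models. *Comm. Math. Phys.* **62** 1–34.

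[6] Georgii, H.-O. (2011). *Gibbs Measures and Phase Transitions*, 2nd ed. Berlin: de Gruyter.

[7] Goldstein, S. (1980). Remarks on the global Markov property. *Comm. Math. Phys.* **74** 223–234.

[8] Goldstein, S., Kuik, R. and Schlijper, A.G. (1990). Entropy and global Markov properties. *Comm. Math. Phys.* **126** 469–482.

[9] Goldstein, S., Kuna, T., Lebowitz, J.L. and Speer, E.R. (2017). Translation invariant extensions of finite volume measures. *J. Stat. Phys.* **166** 765–782.

[10] Ioffe, D., Velenik, Y. and Zahradník, M. (2006). Entropy-driven phase transition in a polydisperse hard-rods lattice system. *J. Stat. Phys.* **122** 761–786.

[11] Julesz, B., Gilbert, E.N. and Victor, J.D. (1978). Visual discrimination of textures with identical third-order statistics. *Biol. Cybernet.* **31** 137–140.

[12] Kessler, C. (1985). Examples of extremal lattice fields without the global Markov property. *Publ. Res. Inst. Math. Sci.* **21** 877–888.

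[13] Koloydenko, A. (2008). Symmetric measures via moments. *Bernoulli* **14** 362–390. arXiv:math/0406173.

[14] Peled, R. and Spinka, Y. (2020). Long-range order in discrete spin systems. arXiv:2010.03177.

[15] Petersen, K., Quas, A. and Shin, S. (2003). Measures of maximal relative entropy. *Ergodic Theory Dynam. Systems* **23** 207–223.

[16] Pivato, M. (2001). Building a stationary stochastic process from a finite-dimensional marginal. arXiv:math/0108081.

[17] Simon, B. and Sokal, A.D. (1981). Rigorous entropy-energy arguments. *J. Stat. Phys.* **25** 679–694.

[18] Sinai, Ya.G. (1982). *Theory of Phase Transitions: Rigorous Results*. Oxford: Pergamon.

[19] Walters, P. (1982). *An Introduction to Ergodic Theory*. New York: Springer.

[20] Wang, Z. and Navascués, M. (2017). Two dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. arXiv:1703.05640.

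[21] Zhu, S.C., Wu, Y.N. and Mumford, D. (1997). Minimax entropy principle and its application to texture modeling. *Neural Comput.* **9** 1627–1660.

[22] *Universal rotational invariance of three-dimensional spin models* (2026). arXiv:2612.26587.
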